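# Optimal Rates for Adaptation Based on Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Many domain adaptation algorithms pass a reweighted source sample to a standard learner. Cortes, Mohri and Muñoz Medina proposed letting the weights vary with the hypothesis instead. We determine how much this gains for the squared loss, under their closeness assumption on the labels. With a suitable surrogate set, their algorithm is minimax optimal. Given $m$ source points, the best fixed reweighting loses a worst-case factor $\Theta(\log m)$ for kernel classes, $m^{1-p/2}$ up to a logarithm for $\ell_p$-constrained classes, and $\Theta(\sqrt m)$ for general convex classes. With $T$ adaptive reweightings of a black-box learner, the factor is $\Theta(1+m/T^3)$. Our main theorem shows that no randomized algorithm improves this last rate by more than a logarithm, even with arbitrary weights and pseudo-labels on both source and target points. In particular, the exponent $1/3$ of iteratively reweighted least squares is optimal for uniform approximation from a convex set.

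## 1. Introduction

In domain adaptation, labels are collected in one domain and predictions are needed in another. A standard remedy is to reweight the labeled sample and then run an existing learning algorithm. Kernel mean matching (Huang et al., 2006), KLIEP (Sugiyama et al., 2008) and discrepancy minimization, or DM (Mansour et al., 2009; Cortes and Mohri, 2014), differ only in their choice of weights.

Cortes, Mohri and Muñoz Medina (2014) argued that a single set of weights is too conservative. Their generalized discrepancy minimization (GDM) algorithm uses different weights for each hypothesis, and its guarantee is at least as good as that of DM. However, comparing two upper bounds does not show that the new form of algorithm is needed. A better fixed reweighting might do as well, and so might a few rounds of reweighting or self-training.

Later work gives partial evidence. Ma et al. (2023) show that suitably weighted kernel ridge regression is nearly minimax over certain families of shifts when the model is well specified. Amortila et al. (2024) show that unweighted least squares amplifies a uniform misspecification error under covariate shift. Chen and Feng (2026) exhibit a classification problem where no choice of weights makes their fitting procedure minimax. These results do not determine the general cost of restricting to reweighting.

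We determine that cost. The *price* of an algorithm is its worst-case target loss divided by the minimax loss for the same class, source points and target distribution. GDM has price one. The best prices that reweighting can guarantee are as follows.

| Algorithm | Hypothesis sets | Optimal price |
|---|---|---|
| fixed weights, any convex regularizer | kernel balls | $\Theta(\log m)$ |
| fixed weights, any convex regularizer | $\ell_p$ balls, $1\le p\le2$ | $m^{1-p/2}$, within $O(\log m)$ |
| fixed weights, any convex regularizer | convex sets | $\Theta(\sqrt m)$ |
| $T$ adaptive reweightings of a black box | convex sets | $\Theta(1+m/T^3)$ |
| $T$ calls with any weights and pseudo-labels | convex sets | $1+m/T^3$, within $O(\log m)$ |

The lower bound in the last row is our main result. Together with the upper bound, it shows that about $m^{1/3}$ calls to a weighted learner are necessary and sufficient to match GDM within a constant factor.

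We first define the scenario (Section 2) and give the algorithm attaining the rate $1+m/T^3$ (Section 3). We then analyze fixed weights (Section 4) and prove the lower bounds for repeated calls (Section 5).

## 2. Learning scenario

Let $x_1,\dots,x_m$, $m\ge2$, be the source points and $y\in\mathbb R^m$ their labels. Let $P$ be the empirical target distribution. We identify a function with its values on the source and target points. The hypothesis set $H$ is compact and convex. We write
$$\|g\|_\infty=\max_{i\le m}|g(x_i)|,\qquad \|g\|_q^2=\sum_i q_i\,g(x_i)^2,\qquad \|g\|_P^2=\mathbb E_{x\sim P}\,g(x)^2 .$$
The letters $c,C$ denote positive absolute constants.

We assume that $\|f-y\|_\infty\le\eta$ for an unknown $f\in H$ and a given $\eta>0$. The loss of a predictor $h$ is $\|h-f\|_P^2$. This corresponds to the closeness term $\eta_H(f_P,f_Q)$ of Cortes et al. (2014). If that term is at most $\eta$, then such an $f$ exists and is also within $\eta$ of the target labels. In all our lower bounds, the target labels equal $f$.

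The surrogate set for this assumption and the minimax loss are
$$H''(y)=\{h\in H:\|h-y\|_\infty\le\eta\},\qquad \mathrm{OPT}=\sup_{y:\,H''(y)\neq\emptyset}\ \min_h\max_{f\in H''(y)}\|h-f\|_P^2 .$$
The price of an algorithm is the supremum of its expected loss over admissible pairs $(f,y)$, divided by $\mathrm{OPT}$, which we assume positive. Since the loss is convex, the price is at least one, even with randomization.

Let $D=H-H$, let $\|\cdot\|_D$ be the norm with unit ball $D$, and define
$$\omega=\max\{\|g\|_P:\ g\in D,\ \|g\|_\infty\le2\eta\}.$$
For every distribution $q$ on the source points, $\omega^2\le4\eta^2+\mathrm{disc}(P,q)$, where $\mathrm{disc}(P,q)=\max_{g\in D}\big|\|g\|_P^2-\|g\|_q^2\big|$ is the discrepancy. The inequalities in the next proposition are standard in optimal recovery (Micchelli and Rivlin, 1977).

**Proposition 1.** We have $\omega^2/4\le\mathrm{OPT}\le\omega^2$, and every $g$ in the span of $D$ satisfies
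$$\|g\|_P\le\omega\max\{\|g\|_D,\ \|g\|_\infty/(2\eta)\}.\tag{1}$$
Moreover, price one is attained by minimizing over $H$ the unregularized GDM objective
$$\tfrac12\Big(\max_{h''\in H''(y)}\|h-h''\|_P^2+\min_{h''\in H''(y)}\|h-h''\|_P^2\Big).$$

*Proof.* Each $H''(y)$ has diameter at most $\omega$. If $h-h'$ attains $\omega$, then $h$ and $h'$ both lie in $H''(y)$ when $y$ is their midpoint. This gives the first claim, and (1) follows by homogeneity.

Projection onto the convex set $H''(y)$ does not increase distances to its elements, so a minimum enclosing ball has its center in $H''(y)$. At that center the maximum is smallest and the minimum is zero. Hence every minimizer of the objective also minimizes the maximum. ∎

We compare this benchmark with two kinds of algorithms.

A **fixed reweighting** chooses weights $q\ge0$ and a convex regularizer $\Omega\colon\operatorname{span}(H)\to(-\infty,\infty]$. The choice may depend on everything except the labels. It returns a minimizer of $\|h-y\|_q^2+\Omega(h)$, selected by a rule that depends only on the set of minimizers. DM is of this form.

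A **black-box algorithm** knows the points, $P$, $y$ and $\eta$, but accesses $H$ only through a learner. On a *source call* $q\ge0$, the learner returns some minimizer of $\|h-y\|_q$ over $H$. On a *general call* $(q,b)$, it returns some minimizer of $\|h-b\|_q$, where the weights $q\ge0$ and pseudo-labels $b$ are arbitrary on both source and target points. The algorithm may be adaptive and randomized, may use unlimited computation, and may output any predictor. Its price is the worst case over all instances and valid learners.

## 3. Algorithm

### 3.1 Previous work

By (1), a hypothesis with a small uniform residual has a small price. Computing a uniform approximation by repeated weighted least squares goes back to Lawson (1961). Christiano et al. (2011) obtained constant accuracy with $\widetilde O(m^{1/3})$ solves for flow problems. Ene and Vladu (2019) gave a simple algorithm with this exponent for linear classes. We use their update and potential argument, extended to convex classes and to any budget $T$.

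Carmon et al. (2020) recover the same exponent through a ball optimization oracle and prove that their use of this oracle is optimal. Their lower bound concerns local oracles, whereas a weighted learner solves a global problem. The lower bounds of Woodworth and Srebro (2016) allow global proximal steps, but in a fixed Euclidean metric. We know of no earlier lower bound for randomized algorithms that may change the weights at every call.

### 3.2 Main idea

One call controls only an average of the squared residuals, so a single residual can be as large as $\sqrt m\,\eta$. Raising its weight raises the optimal training loss, and this can happen only to a limited extent because $f$ fits every label. In most of $T$ rounds, the residuals are therefore $O(\eta+\sqrt{m/T}\,\eta)$. Each point is badly fitted in only a few rounds, so averaging gains another factor $T$.

We will use the following consequence of first-order optimality. If $h$ minimizes $\|\cdot-y\|_q$ over $H$, then
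$$\|h'-y\|_q^2\ge\|h-y\|_q^2+\|h'-h\|_q^2\qquad\text{for all }h'\in H.\tag{2}$$

### 3.3 Formulation and guarantee

Start with $q^1=(1,\dots,1)$. In round $t=1,\dots,T$, make the source call $q^t$ and receive $h_t$. Set $r^t_i=(h_t(x_i)-y_i)/\eta$ and
$$q_i^{t+1}=\begin{cases}q_i^t\,(r_i^t)^2/2&\text{if }|r_i^t|\ge2,\\ q_i^t&\text{otherwise.}\end{cases}$$
Discard round $t$ if some weight updated in that round now exceeds $4m/T$. Return the average $h$ of the hypotheses from the remaining rounds.

**Theorem 2.** For every convex $H$, the output satisfies
$$\|h-y\|_\infty\le\big(2+20\sqrt{m/T^3}\big)\eta .$$
Its price is at most $\big(3+20\sqrt{m/T^3}\big)^2$, simultaneously for all target distributions.

*Proof.* Let $E_t=\|r^t\|_{q^t}^2$, defined also for $t=T+1$. Comparison with $f$ gives $E_t\le\|q^t\|_1$. Put $d_i=q_i^{t+1}-q_i^t$. Applying (2) and then minimizing each summand over $r_i^{t+1}$,
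$$E_{t+1}-E_t\ge\sum_i\Big[q_i^t(r_i^{t+1}-r_i^t)^2+d_i(r_i^{t+1})^2\Big]\ge\sum_i\frac{q_i^td_i}{q_i^{t+1}}(r_i^t)^2=2\sum_id_i .$$
Thus $2(\|q^{T+1}\|_1-m)\le\|q^{T+1}\|_1$, and the total weight added is at most $m$.

An updated weight at least doubles, so a discarded round adds more than $2m/T$. Hence at least $T/2$ rounds remain.

Fix $i$ and consider the remaining rounds with $|r_i^t|\ge2$. In these rounds $|r_i^t|\le(2q_i^{t+1})^{1/2}$. The successive values of $q_i^{t+1}$ at least double and are at most $4m/T$. These residuals therefore sum in absolute value to at most
$$\frac{\sqrt{8m/T}}{1-2^{-1/2}}\le10\sqrt{m/T}.$$
Averaging gives the first claim. The second follows from (1), applied to $h-f\in D$, and from $\omega^2\le4\,\mathrm{OPT}$. ∎

## 4. Learning guarantees for a fixed reweighting

### 4.1 Learning bounds

Say that $H$ has *type* $p\in[1,2]$ with constant $\tau\ge1$ if, for all $k$ and all $g_1,\dots,g_k\in D$,
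$$\mathbb E\Big\|\sum_{j\le k}\epsilon_jg_j\Big\|_D^2\le\tau^2k^{2/p},$$
where the $\epsilon_j$ are independent uniform signs. Every convex class has type 1 with $\tau=1$, and kernel balls have type 2 with $\tau=1$. Linear predictors constrained in $\ell_p$ norm have type $p$ with an absolute constant.

The next proof combines Maurey's sampling method (Pisier, 1981) with the minimax argument behind Pietsch's domination theorem. The kernel case is essentially the relaxation bound of Nemirovski et al. (1999), which Juditsky and Nemirovski (2018) developed for linear estimation.

**Theorem 3.** For every $H$, $P$ and $\eta$, there are weights, independent of the labels, for which weighted least squares over $H$ has price at most $C\sqrt m$. If $H$ has type $p$ with constant $\tau$, there are such weights with price at most $C\tau^2m^{1-p/2}\log m$.

*Proof.* Rescale so that $2\eta=1$, and let $D_0=\{g\in D:\|g\|_\infty\le\sqrt m\}$. Consider a finitely supported random $g\in D_0$ with $\mathbb E\,g(x_i)^2\le1$ for all $i$. Take independent copies $g_j$ and put $Z=\sum_{j\le k}\epsilon_jg_j$. By (1),
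$$k\,\mathbb E\|g\|_P^2=\mathbb E\|Z\|_P^2\le\omega^2\big(\tau^2k^{2/p}+\mathbb E\|Z\|_\infty^2\big).$$
Bernstein's inequality and a union bound give $\mathbb E\|Z\|_\infty^2\le C(k\log m+m\log^2m)$. With $k=\lceil m^{p/2}\log m\rceil$, we obtain
$$\mathbb E\|g\|_P^2\le\Gamma\omega^2,\qquad \Gamma=C\tau^2m^{1-p/2}\log m .$$

For a general convex class, use $p=\tau=1$ and $k=\lceil\sqrt m\rceil$ instead. Choose $\lambda$ with $e^{\lambda\sqrt m}=\sqrt m$. Then
$$\mathbb E\,e^{\lambda Z(x_i)}\le\exp\Big(\frac km\big(\cosh(\lambda\sqrt m)-1\big)\Big)\le e .$$
Hence $\Pr(\|Z\|_\infty\ge s\sqrt m)\le2e\,m^{1-s/2}$ and $\mathbb E\|Z\|_\infty^2\le Cm$. We may therefore take $\Gamma=C\sqrt m$.

By scaling down, every finitely supported random $g\in D_0$ now satisfies
$$\mathbb E\|g\|_P^2\le\Gamma\omega^2\big(1+\max_i\mathbb E\,g(x_i)^2\big).$$
The minimax theorem yields a distribution $q_0$ on the source points such that $\|g\|_P^2\le\Gamma\omega^2(1+\|g\|_{q_0}^2)$ for all $g\in D_0$.

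Let $q$ be the average of $q_0$ and the uniform distribution, and let $h$ be the resulting fit. By (2), $\|h-f\|_q^2\le1/4$. Thus $h-f\in D_0$ and $\|h-f\|_{q_0}\le1$, so the loss is at most $2\Gamma\omega^2\le8\Gamma\,\mathrm{OPT}$. ∎

### 4.2 Lower bounds and comparisons

Neither better weights nor a better regularizer can improve these exponents.

**Theorem 4.** There are instances on which every fixed reweighting has price at least:

1. $c\sqrt m$, with $H$ an $\ell_1$ ball of linear predictors;
2. $c\,m^{1-p/2}/\log m$, with $H$ an $\ell_p$ ball, for any $p\in[1,2]$;
3. $c\log m$, with $H$ a kernel ball.

*Proof.* For parts 1 and 2, let $k=\lceil m^{p/2}\rceil$. Lemma 10 in the appendix gives a matrix $A$ with $A^\top A=m\,\mathrm{Id}$ such that
$$|A_{ij}|\le\beta,\qquad\|(A\theta)_I\|_2\le\beta\sqrt k\,\|\theta\|_p\quad\text{for all }\theta\text{ and }|I|=k.\tag{3}$$
Here $\beta=\sqrt2$ for $p=1$, and $\beta=C\sqrt{\log m}$ in general.

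Set $\rho=\sqrt m/3$ and $\eta=\beta$. Let $h_\theta$ have source values $(A+\rho\,\mathrm{Id})\theta$, and values $\sqrt m\,\theta$ on $m$ equally likely target points. Then $\|h_\theta\|_P=\|\theta\|_2$. Take $H=\{h_\theta:\|\theta\|_p\le1\}$.

Suppose $\|\theta\|_p\le2$ and $\|h_\theta\|_\infty\le2\eta$. Let $I$ index the $k$ largest entries of $|\theta|$. By (3), $\rho\|\theta_I\|_2\le4\beta\sqrt k$. Also, $\|\theta_{I^c}\|_2^2\le4k^{1-2/p}\le4k/m$. Hence $\mathrm{OPT}\le C\beta^2k/m$.

Given $(q,\Omega)$, let $q_j$ be the smallest weight. The labels $y=Ae_j$ are admissible for $f=0$, and $y'=y+\rho e_j$ are admissible for $f=h_{e_j}$. Let $h_\theta$ and $h_{\theta'}$ be the two outputs. If $q_j=0$, they coincide. Otherwise, adding their optimality conditions gives $\|h_\theta-h_{\theta'}\|_q\le\|y-y'\|_q=\rho\sqrt{q_j}$. Since $q_j$ is the smallest weight,
$$2\rho\|\theta-\theta'\|_2\le\|(A+\rho\,\mathrm{Id})(\theta-\theta')\|_2\le\rho .$$
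In either case $\|\theta\|_2+\|\theta'-e_j\|_2\ge1/2$, so one of the two losses is at least $1/16$.

Part 3 uses the classical argument for the projection constant of a Euclidean space. We may assume $m\ge5$. Let $d=\lfloor\log_5m\rfloor$, and let the source points be unit vectors containing a $1/2$-net of the sphere in $\mathbb R^d$. Let $P$ be uniform on $\sqrt d\,e_1,\dots,\sqrt d\,e_d$. Take $h_\theta(x)=\langle\theta,x\rangle$, $H=\{h_\theta:\|\theta\|_2\le\Lambda\}$ and $\eta=1$, where $\Lambda=c\sqrt d$. Since $\|\theta\|_2\le2\|h_\theta\|_\infty$, we have $\omega\le4$.

Put $\Sigma=\sum_iq_ix_ix_i^\top$. We claim that there are $y\in[-1,1]^m$ and $\theta$ with $\|\theta\|_2=\Lambda$ and $\Sigma\theta=\sum_iq_iy_ix_i$. If $\Sigma$ is singular, take $y=0$. Otherwise, the vectors $b_i=q_i\Sigma^{-1}x_i$ satisfy $\sum_i\|b_i\|_2\ge\sum_i\langle b_i,x_i\rangle=d$. Averaging over unit vectors gives one, $u$, with $\sum_i|\langle b_i,u\rangle|\ge c\sqrt d$. Take $y_i$ to be a suitable common multiple of $\operatorname{sign}\langle b_i,u\rangle$, and $\theta=\sum_iy_ib_i$.

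The labels $y$ are admissible for $f=0$, and the exact values of $h_\theta$ are admissible for $f=h_\theta$. The two objectives differ by a constant, so the outputs coincide. One of the two losses is at least $\Lambda^2/4$. ∎

Thus, for kernel classes, the largest possible advantage of hypothesis-dependent weights over the best fixed weights is logarithmic. For $\ell_1$-constrained classes it is of order $\sqrt m$, and no convex class allows more.

## 5. Lower bounds for repeated reweighting

Both constructions below have one target point. Its label $\sigma\in\{-1,1\}$ is hidden at the end of a chain of hypotheses, each of which fits one random source point badly. We show that a call exposes only a bounded number of new links on average.

### 5.1 Scenario of source weights only

**Theorem 5.** Every randomized algorithm making $T\ge1$ source calls has price at least $c\,m/T^3$.

*Proof.* Let $N=4T$ and $\rho=\frac12\sqrt{m/N}$. We may assume $\rho>2$, since the price is always at least one. Draw $i_1,\dots,i_N\in[m]$ and $\sigma$ independently and uniformly.

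For $l\le N$, let $h_l$ have source values $(1+\frac{l-1}N)\mathbf 1+\rho e_{i_l}$ and target value $0$. Let $f=h_{N+1}$ have source values $2\cdot\mathbf 1$ and target value $\sigma$. Let $H$ be their convex hull, with $y=0$ and $\eta=2$.

Put $J=\{i_1,\dots,i_N\}$. If $h\in H$ has coefficient $a$ on $f$, then
$$\sum_{i\in J}h(x_i)-\rho(1-a)\in[\,|J|,2|J|\,].$$
It follows that $\omega\le5N/\rho$, so $\mathrm{OPT}\le100N^3/m$.

Normalize a nonzero call so that $\sum_iq_i=1$. Call level $j\le N$ *light* if $q_{i_j}\le2/m$. All source values in $H$ lie in $[1,2+\rho]$. Hence, for light $j$, every $l>j$ and every $h\in H$,
$$\langle h,h_l-h_j\rangle_q\ge\frac1N-\frac{2\rho(2+\rho)}m>0 .$$
Moving mass from $h_l$ to $h_j$ thus decreases the objective. All minimizers lie in the convex hull of $h_1,\dots,h_j$. Let the learner return the one of least Euclidean norm, and return $h_1$ on the zero call.

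To answer a call, it suffices to expose fresh indices until one is light. Each is light with conditional probability at least $1/2$. With probability at least $1/2$, the $4T$ indices suffice for all $T$ calls. On this event the answers do not depend on $\sigma$, and the loss averaged over $\sigma$ is at least one. Some instance therefore has expected loss at least $1/2$. ∎

### 5.2 Scenario of additional pseudo-labels

Pseudo-labels defeat the preceding construction, since the algorithm can ask directly for a hypothesis near $2\cdot\mathbf 1$. The rate nevertheless survives.

**Theorem 6 (main theorem).** Every randomized algorithm making $T\ge1$ general calls has price at least
$$\frac{c\,m}{T^3\log m}.$$

We let the chain follow a random walk and surround its points by balls of decreasing radii. The radii play the role of the decreasing offsets in Nemirovski's hard function (Nemirovski and Yudin, 1983; Carmon et al., 2020). The main difficulty is that the learner optimizes over all levels at once, in a metric chosen by the algorithm. Lemma 8 handles this by comparing two independent continuations of the chain.

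**Construction.** We may assume $T^3\log m\le c_0m$ for a sufficiently small absolute constant $c_0$. Set
$$N=60T,\qquad \rho=\frac{\sqrt m}{128},\qquad\delta=36\sqrt{\log m},\qquad\eta=\delta\sqrt N,\qquad\kappa_l=(2N-l)\delta .$$
Then $m\ge10^4N^2$, and $\kappa_l\in[N\delta,2N\delta]$ for $l\le N$.

Hypotheses are vectors in $\mathbb R^{m+1}$, with coordinate $0$ for the target point. We write $e(i)$ for the basis vectors. For $J\subseteq[m]$, let $|z|_J$ be the Euclidean norm of the coordinates of $z$ in $J$. Put $|z|=|z|_{[m]}$ and $\mathbb B=\{z:z(0)=0,\ |z|\le1\}$.

Level $l\in[N]$ consists of a uniform sign vector $g_l$ on the source coordinates, with $g_l(0)=0$, and two uniform indices $i_l^+,i_l^-\in[m]$. All of these and the uniform sign $\sigma$ are independent. Define
$$u_l=2(g_1+\dots+g_l),\qquad c_l^s=u_{l-1}+g_l+\rho\,e(i_l^s)+s\,e(0)\quad(s=\pm1),$$
$$H_j=\operatorname{conv}\bigcup_{l\le j,\ s=\pm1}(c_l^s+\kappa_l\mathbb B),\qquad f=u_N+\sigma e(0),\qquad H=\operatorname{conv}(H_N\cup\{f\}).$$
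The source labels are $y=0$.

If some $H_k$ contains a minimizer over $H$, the learner takes the least such $k$ and returns the minimizer of least Euclidean norm in $H_k$. Otherwise it returns the minimizer of least norm in $H$.

Call the draw *regular* if the $2N$ indices are distinct and $\|u_l\|_\infty\le\eta$ for all $l$. By Hoeffding's inequality, this fails with probability at most $2N^2/m+2Nm\,e^{-\delta^2/8}\le0.01$. For a regular draw, $(f,y)$ is admissible.

**Lemma 7.** For a regular draw, $\omega\le16N\eta/\rho$. Moreover, every $h\in H_N$ satisfies $\|h\|_\infty\ge\rho/(2N)-3\eta$.

*Proof.* Each $h\in H$ is a convex combination of $f$ and the $c_l^s$, plus a vector in $2N\delta\,\mathbb B$. Let $\mu_s$ be the total coefficient of the centers with sign $s$. Since $u_{l-1}+g_l$ is the midpoint of $u_{l-1}$ and $u_l$,
$$\Big|\sum_{l\le N}h(i_l^s)-\rho\mu_s\Big|\le N\eta+2N^{3/2}\delta=3N\eta .$$
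If $\|h-h'\|_\infty\le2\eta$, this gives $\rho|\mu_s-\mu_s'|\le8N\eta$. The first claim follows from $h(0)=\sigma(1-2\mu_{-\sigma})$. For $h\in H_N$, one of the $\mu_s$ is at least $1/2$, which gives the second. ∎

**Answering a call from the first $j$ levels.** Fix a call $(q,b)$. Let $v$ be a minimizer over $H_j$ and put $z=q\circ(b-v)$, where $\circ$ is the coordinatewise product. The vector $z$ does not depend on the choice of minimizer. The point $v$ is a minimizer over a convex set containing it exactly when it maximizes $\langle z,\cdot\rangle$ over that set.

For $j<l\le N+1$, let $G_{jl}=2\sum_{j<k<l}g_k+g_l$, with $g_{N+1}=0$. Consider the conditions

- **(A)** $\langle z,g_j\rangle+\rho\max_s|z(i_j^s)|\le12|z|$;
- **(B)** $\langle z,G_{jl}\rangle\le(l-j)\delta|z|/3$ for $j<l\le N+1$;
- **(C)** $\rho\max_s|z(i_l^s)|\le(l-j)\delta|z|/3$ for $j<l\le N$.

We have
$$c_l^s-c_j^s=g_j-\rho e(i_j^s)+G_{jl}+\rho e(i_l^s),\qquad f-c_j^\sigma=g_j-\rho e(i_j^\sigma)+G_{j,N+1}.$$
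Since $12\le\delta/3$, the three conditions imply
$$\langle z,c_l^s\rangle+\kappa_l|z|\le\langle z,c_j^s\rangle+\kappa_j|z|,\qquad \langle z,f\rangle\le\langle z,c_j^\sigma\rangle+\kappa_j|z| .$$
Thus $v$ is a minimizer over all of $H$, and the learner's answer is determined by the first $j$ levels.

Conditions (B) and (C) concern levels not used in computing $z$. Condition (A) concerns a level on which $z$ depends. The next lemma shows that it still holds with constant probability, for every call.

**Lemma 8.** Fix a call and the first $j-1$ levels. Let $g_j$ be uniform and let $i_j^+,i_j^-$ be uniform on a set of at least $0.99m$ indices, all independently. Then (A) holds with probability at least $0.4$.

*Proof.* Draw two independent copies $(g,i^\pm)$ and $(g',i'^\pm)$ of level $j$, with solutions $(v,z)$ and $(v',z')$. We will exhibit an event of probability at least $0.64$ on which (A) cannot fail for both. The probability that it fails for one copy is then at most $\sqrt{0.36}=0.6$.

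*Step 1: the event.* Let $M$ consist of $\lceil m/16\rceil$ source coordinates with the largest weights. Put $L=[m]\setminus M$ and $\bar q=\min_{i\in M}q_i$. Let $W'$ be the span of $u_{j-1}$, $g'$, $z'$ and the centers $c_l^s$ with $l<j$. We require the following conditions, together with those obtained by exchanging the two copies:

1. $i^+,i^-\in L$;
2. $|\langle z',g\rangle|\le10|z'|$, and $|z'(i^s)|\le10|z'|_L/\sqrt m$ for both signs $s$;
3. $|g-w|_M\ge\sqrt m/8$ for every $w\in W'$.

Each of the four indices lies in $M$ with probability at most $0.07$. The copies are independent, so by Chebyshev's inequality each inner-product bound fails with probability at most $0.01$. At most $m/100$ indices of $L$ violate a coordinate bound, so each index is one of them with probability at most $1/99$.

For condition 3, note that $|g|_M^2\ge m/16$. The squared projection of $g|_M$ onto $W'|_M$ has expectation at most $2N+1$. By Markov's inequality, the condition fails with probability at most $64N/m$. The total failure probability is at most
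$$4(0.07)+2(0.01)+4/99+128N/m\le0.36 .$$

*Step 2: exchanging the solutions.* Suppose the event holds and (A) fails for both copies. Then $|z|,|z'|>0$. Let $\hat z,\hat z'\in\mathbb B$ be their normalized source parts. Since $v$ maximizes $\langle z,\cdot\rangle$, it has the form
$$v=\sum_{l\le j,\,s}a_l^sc_l^s+\kappa\hat z,\qquad \kappa=\sum_{l\le j,\,s}a_l^s\kappa_l\in[N\delta,2N\delta],$$
with convex coefficients $a_l^s$. Put $a=a_j^++a_j^-$ and $\pi=\rho\max_s|z(i^s)|$, and define $a',\kappa',\pi'$ likewise from the second copy. By symmetry, assume $a\ge a'$. Set
$$\Delta=\|v-v'\|_q,\qquad\psi=|\hat z-\hat z'|,\qquad S=a'|z|+a|z'|,\qquad K=\tfrac12N\delta\psi^2(|z|+|z'|).$$

Apply the coefficients of $v'$ to the centers of the first copy, and add $\kappa'\hat z$. The resulting point is feasible for the first copy. By condition 2 for the exchanged copies, $\langle z,g'\rangle\le10|z|$ and $\rho|z(i'^s)|\le|z|$. Also, $\langle z,\hat z-\hat z'\rangle=|z|\psi^2/2$. Optimality of $v$ therefore gives
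$$\langle z,v-v'\rangle\ge a'\big(\langle z,g\rangle-\pi-11|z|\big)+\tfrac12N\delta\psi^2|z| .$$
Add the symmetric inequality and use $\langle z-z',v-v'\rangle=-\Delta^2$ to obtain
$$a'\big(\langle z,g\rangle-\pi\big)+a\big(\langle z',g'\rangle-\pi'\big)\le11S-\Delta^2-K.\tag{4}$$

If $a=0$, then $a'=0$ and (4) gives $\Delta=0$. Thus $z=z'$, and condition 2 implies (A), a contradiction. Hence $a>0$.

*Step 3: controlling the badly fitted points.* We claim that
$$2(a'\pi+a\pi')\le S+\Delta^2+K.\tag{5}$$
None of the four indices lies in $M$. On $M$, therefore, $v-v'-\kappa(\hat z-\hat z')$ equals $ag$ plus an element of $W'$. Condition 3 yields
$$a\sqrt m/8\le|v-v'|_M+2N\delta\psi .$$
One of the two terms on the right is at least $a\sqrt m/16$.

Suppose it is the first. Then $a\sqrt{\bar q}\le16\Delta/\sqrt m$. The weights on $L$ are at most $\bar q$, so $|z-z'|_L\le\sqrt{\bar q}\,\Delta$. By conditions 1 and 2,
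$$|z(i^s)|\le\frac{10|z'|_L}{\sqrt m}+\sqrt{\bar q}\,\Delta\le\frac{10|z|}{\sqrt m}+2\sqrt{\bar q}\,\Delta .$$
The same bound holds with the copies exchanged. Hence
$$2(a'\pi+a\pi')\le\frac{20\rho}{\sqrt m}S+8\rho a\sqrt{\bar q}\,\Delta\le S+\Delta^2 .$$

Suppose it is the second. Then $a\le32N\delta\psi/\sqrt m$. Condition 2 gives $|z(i^s)|\le|z|(10/\sqrt m+\psi)$, and likewise for the other copy. Hence
$$2(a'\pi+a\pi')\le\frac{20\rho}{\sqrt m}S+2\rho a\psi(|z|+|z'|)\le S+K .$$
This proves (5).

Adding (4) and (5), we obtain
$$a'\big(\langle z,g\rangle+\pi-12|z|\big)+a\big(\langle z',g'\rangle+\pi'-12|z'|\big)\le0 .$$
Both parentheses are positive and $a>0$, a contradiction. ∎

*Proof of Theorem 6.* Fix the algorithm's random seed. We simulate the learner without using $\sigma$. The simulation keeps a counter $t$ of exposed levels, initially $0$, and sets $I_l$, initially $[m]$. To answer a call, it repeats the following trial until one succeeds.

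1. If $t=N$, abort. Otherwise expose level $j=t+1$ and compute $z$ for $H_j$.
2. For $j<l\le N$, let $X_l=\{i\in[m]:\rho|z(i)|>(l-j)\delta|z|/3\}$. Let $t'$ be the largest $l$ such that $i_l^+$ or $i_l^-$ lies in $X_l$. Put $t'=j$ if there is none.
3. Expose $t'$ and all levels up to $t'$. Set $t=t'$, and replace $I_l$ by $I_l\setminus X_l$ for $l>t'$.
4. The trial succeeds if $t'=j$ and (A) holds. In that case, answer by applying the learner's rule to $H_j$.

By induction, conditionally on everything exposed, the remaining variables are independent. The $g_l$ are uniform sign vectors, and the $i_l^\pm$ are uniform on $I_l$. Moreover,
$$|X_l|\le\frac{9\rho^2}{(l-j)^2\delta^2}\le\frac m{1000(l-j)^2\delta^2}.$$
Distinct trials have distinct values of $j$. Summing over $j$ shows that $|I_l|\ge0.99m$ always, so Lemma 8 applies in every trial.

Once level $j$ is exposed, level $l$ has an index in $X_l$ with conditional probability at most $1/(400(l-j)^2\delta^2)$. Consequently,
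$$\Pr(t'>j)\le\frac1{200},\qquad \mathbb E(t'-j)\le\frac{1+\log N}{400\,\delta^2}\le1 .$$
Each trial that does not abort thus succeeds with conditional probability at least $1/3$, and advances $t$ by at most $2$ in conditional expectation. There are at most $T$ successes. The expected number of these trials is therefore at most $3T$, and the expected final value of $t$ is at most $6T$. Since $N=60T$, the simulation aborts with probability at most $0.1$.

A successful trial satisfies (A) and (C). For each pair $(j,l)$, the vectors in $G_{jl}$ are unexposed when $z$ is computed. By Hoeffding's inequality, the corresponding inequality in (B) fails with probability at most $e^{-\delta^2/72}=m^{-18}$. Hence (B) holds in all trials with probability at least $0.99$.

With probability at least $0.8$, the draw is therefore regular, the simulation does not abort, and (B) always holds. This event does not depend on $\sigma$. On it, the simulated answers are the true answers, so the output is the same for both values of $\sigma$. The loss averaged over $\sigma$ is then at least one.

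Averaging also over the seed, some regular instance has expected loss at least $0.8$. By Lemma 7, that instance satisfies
$$\mathrm{OPT}\le\frac{256N^2\eta^2}{\rho^2}\le\frac{C\,T^3\log m}{m}.\qquad ∎$$

The same construction determines, up to a factor $(\log m)^{1/3}$, the complexity of uniform approximation from a convex set.

**Corollary 9.** Let $\alpha\ge3$, and let a compact convex set $H\subseteq\mathbb R^m$ be accessible through weighted least-squares projections of arbitrary points. Consider distinguishing
$$\min_{h\in H}\|h-y\|_\infty\le\eta\qquad\text{from}\qquad\min_{h\in H}\|h-y\|_\infty>\alpha\eta .$$
This can be done deterministically with $O\big(1+(m/\alpha^2)^{1/3}\big)$ calls. Every randomized algorithm with success probability $2/3$ needs at least $c\big(m/(\alpha^2\log m)\big)^{1/3}$ calls.

*Proof.* For the upper bound, run the algorithm of Theorem 2 and accept if it produces a hypothesis within $\alpha\eta$ of $y$.

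For the lower bound, suppose $T$ is below the stated bound with $c$ small. Use the sets $H$ and $H_N$ above, with the target coordinate hidden and given weight zero. By Lemma 7, for a regular draw they fall on opposite sides of the promise. Run the algorithm on both with the same seed. Conditionally on regularity, the two runs coincide with probability at least $0.8$. A success probability of $2/3$ would force them to differ with probability at least $1/3$. ∎

## 6. Conclusion

We determined how far reweighting falls short of generalized discrepancy minimization for the squared loss. A well-chosen fixed reweighting is within a logarithm of optimal for kernel classes, but can lose a factor of order $\sqrt m$ for convex classes. Closing the gap through a black-box learner takes about $m^{1/3}$ calls, and neither randomization nor self-training changes this exponent.

Two questions remain open here. We do not know whether the logarithm in Theorem 6 can be removed. In addition, its hard class is a convex hull of balls, so the theorem does not determine the number of randomized calls needed for a single kernel ball or a linear space.

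## Appendix A. Orthogonal matrices

**Lemma 10.** Let $p\in[1,2]$ and $k=\lceil m^{p/2}\rceil$. There is an $m\times m$ matrix $A$ with $A^\top A=m\,\mathrm{Id}$ that satisfies (3) with $\beta=C\sqrt{\log m}$. For $p=1$, one can take $\beta=\sqrt2$.

*Proof.* For $p=1$, take $\sqrt m$ times the orthogonal discrete cosine matrix. Its entries have absolute value at most $\sqrt2$, which implies both parts of (3).

In general, let $A/\sqrt m$ be a uniformly random orthogonal matrix. For fixed unit vectors $u,v$, concentration on the sphere gives $\Pr(|u^\top Av|>s)\le2e^{-s^2/2}$. There are at most $(2m)^n$ pairs of index sets with $|I|+|J|=n$. For each pair, $1/4$-nets of the two unit spheres contain at most $9^n$ pairs of vectors. A union bound shows that, with positive probability,
$$\|A_{IJ}\|_{\mathrm{op}}\le C\sqrt{(|I|+|J|)\log m}\qquad\text{for all }I,J.$$
Taking singletons bounds the entries.

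Now let $\|\theta\|_p=1$ and $|I|=k$. Sort the entries of $\theta$ by decreasing absolute value. Let $J_0$ contain the first $k$. For $s\ge1$ with $n_s=2^{s-1}k<m$, let $J_s$ contain those with rank in $(n_s,2n_s]$. Then $\|\theta_{J_0}\|_2\le1$ and $\|\theta_{J_s}\|_2\le n_s^{1/2-1/p}$. Therefore
$$\|(A\theta)_I\|_2\le C\sqrt{\log m}\,\Big(\sqrt k+\sum_sn_s^{1-1/p}\Big).$$
Since $1-1/p\le p/4$, the sum is at most $\sum_sn_s^{p/4}\le Cm^{p/4}\le C\sqrt k$. ∎
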